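# Optimal Output Feedback for Triangular LQG Problems without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riccati-based solutions of distributed output feedback problems usually require every input to be penalized and every measurement to be noisy. We remove these requirements for the continuous-time $N$-player triangular LQG problem, posed over proper rational controllers. We assume only that a stabilizing triangular controller exists. The infimal cost is given by $2N$ coupled Riccati equations for an explicit extension of the plant, and these equations always have a stabilizing solution. One least squares problem then decides whether the infimum is attained. If it is, the same problem yields an optimal controller with $nN$ states, where $n$ is the order of the plant. For regular plants, we recover the theorem of Tanaka and Parrilo without its nonsingularity hypothesis.

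## Nomenclature

- Transfer matrices are real rational. $RH_\infty$ consists of the proper stable ones and $RH_2$ of the strictly proper stable ones. *Anti-stable* means proper with no pole in $\operatorname{Re}s\le0$. If $\mathbf a$ is strictly proper without imaginary poles, $[\mathbf a]_+$ is its stable part.
- $\mathbf a^*(s)=\mathbf a(-s)^T$. A matrix $\mathbf U\in RH_\infty$ is *inner* if $\mathbf U^*\mathbf U=I$, and its transpose is then *co-inner*.
- $\operatorname{cov}(\mathbf a,\mathbf b)=\frac1{2\pi}\int\mathbf a(j\omega)\mathbf b^*(j\omega)\,d\omega$ and $\operatorname{cov}(\mathbf a)=\operatorname{cov}(\mathbf a,\mathbf a)$. Also $\langle\mathbf a,\mathbf b\rangle=\operatorname{tr}\operatorname{cov}(\mathbf a,\mathbf b)$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$. For a space $\mathcal M$ of row vectors, the statements $\mathbf a\in\mathcal M$ and $\mathbf a\perp\mathcal M$ refer to every row of $\mathbf a$.
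- $M_{\uparrow k}$ and $M_{\downarrow k}$ consist of block rows $1,\dots,k$ and $k,\dots,N$ of $M$. Superscripts select block columns in the same way. $\Pi_{\uparrow k}$ and $\Pi_{\downarrow k}$ are the corresponding square coordinate projections. Empty blocks are allowed.
- $\mathcal I_{LBT}$ denotes lower block triangular matrices, and $M^\dagger$ is the pseudoinverse.

## I. Introduction

Optimal control with several decision makers becomes tractable when their information is suitably nested [1]. The synthesis problem is then often convex [5], [7], although infinite dimensional, and one would like to know the structure of its solution. This paper determines that structure for players arranged in a chain, with no restriction on the quadratic cost or the noise model.

The plant $\mathbf G$ is
$$
\dot x=Ax+Bu+Ww,\qquad z=Fx+Hu,\qquad y=Cx+Vw. \tag{1}
$$
The vectors $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$ have $N$ blocks each, and $A,B,C\in\mathcal I_{LBT}$. A controller $u=\mathbf Ky$ is *admissible* if it is proper, rational and internally stabilizing, lies in $\mathcal I_{LBT}$, and satisfies $H\mathbf K(\infty)V=0$. The last condition says that the closed loop map $\mathbf T$ from $w$ to $z$ has finite norm.

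**Problem 1.** Compute the infimum $J_{opt}$ of $\|\mathbf T\|$ over admissible controllers. Decide whether it is attained, and if so, construct an optimal controller in state space form.

**Assumption 1.** The pairs $(A_{ii},B_{ii})$ are stabilizable and the pairs $(C_{ii},A_{ii})$ are detectable.

This assumption is necessary for an admissible controller to exist. Indeed, the closed loop maps $\mathbf x,\mathbf u$ from a disturbance added to the state equation are stable and triangular, and they satisfy $(sI-A)\mathbf x-B\mathbf u=I$. The diagonal blocks of this identity give stabilizability. Detectability follows by transposition.

We call $\mathbf G$ *regular* if $H$ and $\begin{bmatrix}A-j\omega I&B\\F&H\end{bmatrix}$ have full column rank, and $V$ and $\begin{bmatrix}A-j\omega I&W\\C&V\end{bmatrix}$ have full row rank, for all real $\omega$. Lessard and Lall [3] solved Problem 1 for regular plants with $N=2$. Tanaka and Parrilo [13] solved it for regular plants and any $N$, provided that a certain linear system is nonsingular. They left the validity of this hypothesis open for $N>2$.

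Regularity excludes noise-free measurements, unpenalized inputs and zeros on the imaginary axis. Particular noise-free cases have explicit solutions, including state feedback [9] and partial output feedback [12]. Linear matrix inequalities give controllers whose cost lies below a prescribed level strictly above the infimum [8], [6], but strict inequalities do not settle attainment. For one player, attainment is settled by singular $H_2$ theory [10], [11]. We know of no counterpart of that theory for $N\ge2$, and we provide one here under Assumption 1 alone.

## II. Summary of the Result

*Gains* are matrices $K_k=\Pi_{\downarrow k}K_k\in\mathbb R^{m\times n}$ and $L_k=L_k\Pi_{\uparrow k}\in\mathbb R^{n\times p}$, for $1\le k\le N$. Put $K_{N+1}=0$ and $L_0=0$. The free blocks of the gains are
$$
\hat K_k=(K_k)_{\downarrow k}^{\downarrow k},\quad \bar K_k=(K_k)_{\downarrow k}^{\uparrow k-1},\quad \hat L_k=(L_k)_{\uparrow k}^{\uparrow k},\quad \bar L_k=(L_k)_{\downarrow k+1}^{\uparrow k}.
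$$
For $D\in\mathcal I_{LBT}$, let $D_k=\Pi_{\uparrow k}\Pi_{\downarrow k}D$. The controller $\mathbf K(K,L,D)$ has states $\xi_1,\dots,\xi_N\in\mathbb R^n$. With $\xi_0=0$, its equations are
$$
\begin{aligned}
v_k&=K_k(\xi_k-\xi_{k-1})+D_k(y-C\xi_k),\\
\dot\xi_k&=A\xi_k+B(v_1+\dots+v_k)-L_k(y-C\xi_k),\\
u&=v_1+\dots+v_N .
\end{aligned}\tag{2}
$$
It is triangular, because $v_k=\Pi_{\downarrow k}v_k$ depends only on $y_{\uparrow k}$. For $D=0$ this is the architecture of [13]. Define
$$
A_k=A+BK_k+L_{k-1}C,\quad F_k=H(K_k-K_{k-1}),\quad W_k=(L_k-L_{k+1})V, \tag{3}
$$
except that $F_1=F+HK_1$ and $W_N=W+L_NV$. The gains are *stabilizing* if $A_1,\dots,A_{N+1}$ are Hurwitz. Written without inverses, the coupled Riccati equations of [13] are, for $1\le k\le N$,
$$
A_k^TX_k+X_kA_k+F_k^TF_k=0,\qquad \Pi_{\downarrow k}(B^TX_k+H^TF_k)=0, \tag{4a}
$$
$$
A_{k+1}Y_k+Y_kA_{k+1}^T+W_kW_k^T=0,\qquad \Pi_{\uparrow k}(CY_k+VW_k^T)=0. \tag{4b}
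$$

We also use $2N$ uncoupled control and estimation *subproblems*:
$$
\mathcal C_k=\big(A_{\downarrow k}^{\downarrow k},B_{\downarrow k}^{\downarrow k},F^{\downarrow k},H^{\downarrow k}\big),\qquad
\mathcal E_k=\big((A_{\uparrow k}^{\uparrow k})^T,(C_{\uparrow k}^{\uparrow k})^T,(W_{\uparrow k})^T,(V_{\uparrow k})^T\big). \tag{5}
$$

**Definition 1.** A *trajectory* of a quadruple $(A,B,F,H)$ from $x_0$ is a pair $\mathbf x,\mathbf u\in RH_2$ with $s\mathbf x=A\mathbf x+B\mathbf u+x_0$. Its output is $F\mathbf x+H\mathbf u$, and its cost is the squared norm of the output.

- The quadruple is *solvable* if an optimal trajectory exists from every $x_0$.
- A matrix $K$ is *canonical* if $A+BK$ is Hurwitz and $u=Kx$ is optimal from every $x_0$ that admits an optimal trajectory.
- The plant $\mathbf G$ is *complete* if all subproblems (5) are solvable.

The hatted gains are called canonical if each $\hat K_k$ is canonical for $\mathcal C_k$ and each $\hat L_k^T$ is canonical for $\mathcal E_k$. Such gains always exist (Proposition 1).

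**Theorem 1.** *Let Assumption 1 hold, and let $F,H,W,V$ be arbitrary.*

*(a) Equations (4) have a stabilizing solution if and only if $\mathbf G$ is complete. For every stabilizing solution, $\mathbf K(K,L,0)$ is optimal and $J_{opt}^2=J_{cnt}^2+J_{dcnt}^2$, where*
$$
\begin{aligned}
J_{cnt}^2&=\operatorname{tr}W^TX_1W+\operatorname{tr}HK_1Y_NK_1^TH^T,\\
J_{dcnt}^2&=\sum_{k=1}^{N-1}\operatorname{tr}H(K_1-K_{k+1})Y_k(K_1-K_{k+1})^TH^T .
\end{aligned}\tag{6}
$$
*A regular plant is complete, and its stabilizing solution is unique.*

*(b) The plant $\mathbf G^+$ constructed in Section III-B is complete, has $n$ states, and has the same infimal cost as $\mathbf G$. Hence (4) and (6), applied to $\mathbf G^+$, give $J_{opt}$ for every $\mathbf G$.*

*(c) Fix any canonical hatted gains for $\mathbf G$. The closed loop map $\mathbf T(K,L,D)$ of (1)–(2) is affine in $(\bar K,\bar L,D)$, so*
$$
J_{LS}=\min\{\|\mathbf T(K,L,D)\|:\ \bar K_k,\bar L_k\text{ arbitrary},\ D\in\mathcal I_{LBT},\ HDV=0\} \tag{7}
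$$
*is a finite dimensional linear least squares problem. An optimal admissible controller, of any order, exists if and only if $J_{LS}=J_{opt}$. In that case every minimizer of (7) gives one, with $nN$ states.*

For regular plants, part (a) is Theorem 1 of [13] with its nonsingularity hypothesis removed. Parts (b) and (c) also cover plants for which (4) has no stabilizing solution, such as those with $C=I$, $V=0$ and $W\neq0$. Moreover, the architecture is not tied to a single quadratic cost.

**Theorem 2.** *Let Assumption 1 hold, and let $\Sigma$ be the stationary covariance of $(x,u)$ under any strictly proper admissible controller, with $w$ unit white noise. If all $\mathcal E_k$ are solvable, there are stabilizing gains for which $\mathbf K(K,L,0)$ gives a covariance $\preceq\Sigma$. Without solvability, a covariance $\preceq\Sigma+\epsilon I$ can be achieved in this way for every $\epsilon>0$.*

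Thus, when all $\mathcal E_k$ are solvable, (2) matches every strictly proper controller for all objectives and constraints that are monotone in the covariance. For every plant, (2) comes arbitrarily close to $J_{opt}$, since strictly proper controllers do (Section IV-B).

*Example.* Let $N=2$ and $\alpha,\beta>0$, and consider
$$
\dot x_1=-\beta x_1+w,\quad \dot x_2=-\alpha x_2+u_2,\quad y_1=w-2\beta x_1,\quad y_2=w,\quad z=x_1-2\alpha x_2+u_1+u_2 .
$$
Take $K_1=\begin{bmatrix}-1&2\alpha\\0&0\end{bmatrix}$, $L_2=\begin{bmatrix}0&-1\\0&0\end{bmatrix}$ and $\hat K_2=\hat L_1=0$. Then (4) reduces to
$$
\bar K_2=(\alpha+\beta)\bar L_1,\qquad(\alpha-\beta)^2\bar L_1=\alpha-\beta .
$$
Formula (6) gives $J_{opt}^2=0$ for $\alpha\ne\beta$ and $J_{opt}^2=1/(2\beta)$ for $\alpha=\beta$. So without regularity, the coupling equations can be singular and the optimal cost can jump.

## III. Coupled Riccati Equations

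The synthesis has three steps.

### A. Step 1: Solving the uncoupled subproblems

The next proposition collects what we need about one subproblem. Its ingredients are classical in singular optimal control [15], [10], [11], [14]. Appendix B constructs all the objects and proves the form stated here.

**Proposition 1.** *Let $(A,B,F,H)$ be a quadruple with $(A,B)$ stabilizable. It has a canonical gain. There are also matrices $\Gamma,\Delta,B^+,H^+$, an inner function $\mathbf U$, and $\boldsymbol\psi\in RH_2$ with $\mathbf U^*\boldsymbol\psi$ anti-stable, such that the following hold.*

*(a) If $s\mathbf x=A\mathbf x+B\mathbf u+\mathbf d$, then*
$$
F\mathbf x+H\mathbf u=\mathbf U(\Gamma\mathbf x+\Delta\mathbf u)+\boldsymbol\psi\mathbf d. \tag{8}
$$

*(b) Let $K$ be canonical. Put $\boldsymbol\gamma=(F+HK)(sI-A-BK)^{-1}$, $\mathbf a=(\Gamma+\Delta K)(sI-A-BK)^{-1}$ and $\mathbf O=\Delta+\mathbf aB$. Then*
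$$
\boldsymbol\gamma=\mathbf U\mathbf a+\boldsymbol\psi,\qquad H+\boldsymbol\gamma B=\mathbf U\mathbf O, \tag{9}
$$
*and $\mathbf O\,RH_2$ is dense in $RH_2$. The quadruple is solvable if and only if $\mathbf a=0$.*

*(c) For column vectors, $RH_2$ is the algebraic direct sum of $\mathbf O\,RH_2$ and $\{\mathbf ax_0:x_0\text{ constant}\}$. If $\mathbf O\mathbf q=\mathbf ax_0+c$ with $\mathbf q\in RH_\infty$ and $c$ constant, then $\mathbf O\mathbf q=\mathbf O\mathbf q(\infty)$.*

*(d) If a trajectory satisfies $\Gamma\mathbf x+\Delta\mathbf u=0$, its initial values in the time domain satisfy $\mathbf O\,(u(0)-Kx(0))=0$.*

*(e) $H^++\boldsymbol\psi B^+=[\mathbf U\ \ 0]$. From every $x_0$, the quadruple $(A,B^+,F,H^+)$ has a trajectory with output $\boldsymbol\psi x_0$.*

Objects belonging to $\mathcal C_k$ carry the subscript $k$. For $\mathcal E_k$, we denote the transposes of $\mathbf U,\mathbf a,B^+,H^+$ by $\mathbf V_k,\mathbf b_k,C_k^+,V_k^+$. For arbitrary gains, put $\hat A_k^K=A_{\downarrow k}^{\downarrow k}+B_{\downarrow k}^{\downarrow k}\hat K_k$, $\hat A_k^L=A_{\uparrow k}^{\uparrow k}+\hat L_kC_{\uparrow k}^{\uparrow k}$ and
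$$
\begin{aligned}
\boldsymbol\gamma_k&=(F^{\downarrow k}+H^{\downarrow k}\hat K_k)(sI-\hat A_k^K)^{-1},&
\mathbf P_k&=\begin{bmatrix}0&H^{\downarrow k}+\boldsymbol\gamma_kB_{\downarrow k}^{\downarrow k}\end{bmatrix},\\
\boldsymbol\eta_k&=(sI-\hat A_k^L)^{-1}(W_{\uparrow k}+\hat L_kV_{\uparrow k}),&
\mathbf R_k&=\begin{bmatrix}V_{\uparrow k}+C_{\uparrow k}^{\uparrow k}\boldsymbol\eta_k\\0\end{bmatrix}.
\end{aligned}\tag{10}
$$
The zero blocks give $\mathbf P_k$ a total of $m$ columns and $\mathbf R_k$ a total of $p$ rows. We set $\mathbf P_0=H$, $\mathbf R_0=0$ and $\mathbf R_{N+1}=V$.

### B. Step 2: Completing the plant

Give each player $k$ an extra input $u_k^+$, which adds $B_k^+u_k^+$ to $\dot x_{\downarrow k}$ and $H_k^+u_k^+$ to $z$. Give the same player the extra measurement $C_k^+x_{\uparrow k}+V_k^+w$. The resulting plant $\mathbf G^+$ is triangular and satisfies Assumption 1.

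The extra channels play the role that impulsive controls play in singular optimal control [2]. They serve only to compute $J_{opt}$. The controller in Theorem 1(c) does not use them, and this step can be skipped if $\mathbf G$ is complete.

### C. Step 3: Solving linear equations

When the state is split after block $k-1$,
$$
A_k=\begin{bmatrix}\hat A_{k-1}^L&0\\ A_{\downarrow k}^{\uparrow k-1}+B_{\downarrow k}^{\downarrow k}\bar K_k+\bar L_{k-1}C_{\uparrow k-1}^{\uparrow k-1}&\hat A_k^K\end{bmatrix}. \tag{11}
$$
Fix canonical hatted gains for a complete plant. As in [13], they determine $(X_k)_{\downarrow k}^{\downarrow k}$ and $(Y_k)_{\uparrow k}^{\uparrow k}$. Columns $\downarrow k$ of the second equation in (4a), and columns $\uparrow k$ of the second equation in (4b), involve no other unknowns. The remaining columns, together with the off-diagonal blocks of the Lyapunov equations, form a square linear system. Its unknowns are the barred gains and the off-diagonal blocks of $X_k$ and $Y_k$. The other diagonal blocks then follow uniquely from Lyapunov equations.

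Section IV-D shows that (4) has a solution with the chosen hatted gains, so this system is always consistent. For regular plants it is the system assumed nonsingular in [13]. Its nonsingularity follows from the uniqueness in Theorem 1(a).

Finally, one solves the normal equations of (7) for the original plant and compares $J_{LS}$ with $J_{opt}$.

## IV. Derivation of Main Result

### A. Stability

Connect (1) and (2). Put $\xi_{N+1}=x$, $e_k=\xi_k-\xi_{k-1}$ and $r_k=\Pi_{\uparrow k}(y-C\xi_k)$. Then
$$
\dot e_k=A_ke_k+(L_{k-1}-L_k+BD_k)r_k\quad(k\le N),\qquad \dot e_{N+1}=A_{N+1}e_{N+1}+W_Nw. \tag{12}
$$
Since $r_k=\Pi_{\uparrow k}(C\sum_{l>k}e_l+Vw)$, the closed loop matrix is block triangular with diagonal blocks $A_k$. By (11), it is Hurwitz exactly when all $\hat A_k^K$ and $\hat A_k^L$ are Hurwitz, whatever the values of $\bar K,\bar L,D$.

The signals $v_l$ with $l>k$ do not enter the equation for $(x-\xi_k)_{\uparrow k}$. Hence $(x-\xi_k)_{\uparrow k}=\boldsymbol\eta_kw$ and $r_k=\mathbf R_kw$. For $D=0$, the map from $w$ to $e_k$ is therefore
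$$
\mathbf e_k=(sI-A_k)^{-1}(L_{k-1}-L_k)\mathbf R_k\quad(k\le N),\qquad\mathbf e_{N+1}=\boldsymbol\eta_N. \tag{13}
$$
By (11), $\mathbf P_k=\big(H+(F+HK_k)(sI-A_k)^{-1}B\big)\Pi_{\downarrow k}$. Thus, for general $D$,
$$
\mathbf T(K,L,D)=\sum_{k=1}^{N+1}(F+HK_k)\mathbf e_k+\sum_{k=1}^N\mathbf P_kD_k\mathbf R_k. \tag{14}
$$

Fix the hatted gains. This fixes $\mathbf P_k$, $\mathbf R_k$ and $(\mathbf e_k)_{\uparrow k-1}$, and (11) shows that $(\mathbf e_k)_{\downarrow k}$ is affine in the barred gains. In (14), $\bar K_k$ multiplies only $(\mathbf e_k)_{\uparrow k-1}$. This proves the affine dependence claimed in Theorem 1(c).

The definitions of $e_k$ and $r_k$ also give
$$
\mathbf R_k=\Pi_{\uparrow k}(\mathbf R_{k+1}+C\mathbf e_{k+1}),\qquad\boldsymbol\eta_k=\sum_{l>k}(\mathbf e_l)_{\uparrow k}. \tag{15}
$$
Transposing the plant and reversing the order of the players exchanges $K$ with $L^T$, the two kinds of subproblem, and (4a) with (4b). We call this *duality*. Put $\mathbf f_1=\boldsymbol\gamma_1$, and $\mathbf f_k=\mathbf P_{k-1}(K_k-K_{k-1})(sI-A_k)^{-1}$ for $k\ge2$. The dual of (15) is
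$$
\mathbf P_k=(\mathbf P_{k-1}+\mathbf f_kB)\Pi_{\downarrow k},\qquad\boldsymbol\gamma_k=\sum_{l\le k}\mathbf f_l^{\downarrow k}. \tag{16}
$$
In particular, for stabilizing gains, $\mathbf P_k\in\mathbf P_l\,RH_\infty$ whenever $1\le l\le k$.

**Lemma 1.** *For $1\le k\le N$,*
$$
\mathbf T(K,L,0)=\sum_{l\le k}\mathbf f_l(L_{l-1}-L_k)\mathbf R_k+\sum_{l>k}(F+HK_l)\mathbf e_l .
$$

*Proof.* For $1\le l\le k$, put $\mathbf d_l=\sum_{i=l}^k\mathbf e_i$ and $\mathbf p_l=\sum_{i=l}^k(K_i-K_l)\mathbf e_i$. Note that $\mathbf p_l=\Pi_{\downarrow l}\mathbf p_l$. Subtracting the equation for $\xi_{l-1}$ from that for $\xi_k$ gives
$$
(sI-A_l)\mathbf d_l=B\mathbf p_l+(L_{l-1}-L_k)\mathbf R_k .
$$
For $l\ge2$ we have $\mathbf p_{l-1}=\mathbf p_l+(K_l-K_{l-1})\mathbf d_l$, so (16) gives
$$
\mathbf P_{l-1}\mathbf p_{l-1}=\mathbf P_l\mathbf p_l+\mathbf f_l(L_{l-1}-L_k)\mathbf R_k .
$$
For $l=1$ the same identity holds with left side $F_1\mathbf d_1+H\mathbf p_1=\sum_{i\le k}(F+HK_i)\mathbf e_i$. Sum over $l$ and use $\mathbf p_k=0$. ∎

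### B. Optimal Controller Characterization

We use the triangular Youla parametrization of [5]; see also [3, Theorem 4]. Choose block diagonal $K_d,L_d$ with $A+BK_d$ and $A+L_dC$ Hurwitz. Let $\mathbf T_{11}\in RH_2$ be the closed loop map of the corresponding observer-based controller, and put
$$
\mathbf T_{12}=H+(F+HK_d)(sI-A-BK_d)^{-1}B,\quad \mathbf T_{21}=V+C(sI-A-L_dC)^{-1}(W+L_dV).
$$
The closed loop maps of stabilizing triangular controllers are exactly $\mathbf T_{11}+\mathbf T_{12}\mathbf Q\mathbf T_{21}$ with $\mathbf Q\in RH_\infty\cap\mathcal I_{LBT}$. The parameter satisfies $\mathbf Q(\infty)=\mathbf K(\infty)$.

For stabilizing gains, $\mathbf P_k^{\downarrow k}$ and $\mathbf T_{12}^{\downarrow k}$ come from two stabilizing state feedbacks for $\mathcal C_k$. They therefore differ by a right factor that is invertible in $RH_\infty$. The dual statement holds for $\mathbf R_k$. Consequently
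$$
\mathcal S:=\mathbf T_{12}(RH_2\cap\mathcal I_{LBT})\mathbf T_{21}=\sum_{k=1}^N\mathbf P_k\,RH_2\,\mathbf R_k. \tag{17}
$$
For the same reason, the spaces of row vectors
$$
\mathcal M_k:=RH_2\,\mathbf R_k=RH_2\,(\mathbf T_{21})_{\uparrow k}
$$
do not depend on the stabilizing gains, and they increase with $k$.

Given an admissible controller, replace its parameter $\mathbf Q$ by $\mathbf Q/(1+\epsilon s)$ and let $\epsilon\downarrow0$. Dominated convergence shows that its closed loop map lies in $\mathbf T_{11}+\overline{\mathcal S}$. Thus $J_{opt}$ is the distance from $\mathbf T_{11}$ to $\mathcal S$, and strictly proper controllers approach it.

**Proposition 2.** *An admissible controller is optimal if and only if $\mathbf T\perp\mathcal S$. This is equivalent to $[\mathbf U_k^*\mathbf T\mathbf V_k^*]_+=0$ for all $k$. All optimal controllers have the same $\mathbf T$.*

*Proof.* Apply the projection theorem to $\mathbf T_{11}+\overline{\mathcal S}$. By Proposition 1(b), applied on each side, $\mathbf P_k\,RH_2\,\mathbf R_k$ is dense in $\mathbf U_k\,RH_2\,\mathbf V_k$. ∎

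### C. Nested Projections

Nested orthogonal projections are the main tool of [13], and the corresponding conditional means are the sufficient statistics of [4]. In a singular problem, a conditional mean need not be the output of a stable, strictly proper filter. We therefore correct each projection by a term of finite rank.

For the rest of Section IV, the hatted gains are canonical unless stated otherwise. For a row vector $\mathbf h\in RH_2$, put $\pi_k\mathbf h=[\mathbf h\mathbf V_k^*]_+\mathbf V_k$. By Proposition 1(b), this is its orthogonal projection onto the closure of $\mathcal M_k$. By Proposition 1(c), there is a unique element $\rho_k\mathbf h\in\mathcal M_k$ such that
$$
\pi_k\mathbf h-\rho_k\mathbf h=c\,\mathbf b_k\mathbf V_k\quad\text{for some constant row }c. \tag{18}
$$
Put $\rho_0=0$, and let $\rho_{N+1}$ be the identity. These linear maps act on matrices row by row, so they commute with constant left factors. For $l\le k\le N$,
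$$
\rho_k\text{ fixes }\mathcal M_k,\qquad\rho_l\pi_k=\rho_l,\qquad\rho_k\boldsymbol\eta_k=0. \tag{19}
$$
The second identity follows from $\pi_l\pi_k=\pi_l$. The third holds because (9) gives $\pi_k\boldsymbol\eta_k=\mathbf b_k\mathbf V_k$.

**Lemma 2.** *Let $\mathbf x,\mathbf u,\mathbf T$ be the maps from $w$ to $x,u,z$ under a strictly proper admissible controller. Let $1\le k\le N$.*

*(a) $\mathbf u_{\uparrow k}\in\mathcal M_k$ and $\mathbf x_{\uparrow k}-\boldsymbol\eta_k\in\mathcal M_k$. Hence $(\mathbf u-\rho_k\mathbf u)_{\uparrow k}=0$ and $(\mathbf x-\rho_k\mathbf x)_{\uparrow k}=\boldsymbol\eta_k$.*

*(b) For a suitable $\bar L_k$, we have $(sI-A)\rho_k\mathbf x-B\rho_k\mathbf u=-L_k\mathbf R_k$.*

*(c) Take these $L_k$ and any gains $K_k$, not necessarily canonical or stabilizing. Put*
$$
\mathbf x_{(k)}=(\rho_k-\rho_{k-1})\mathbf x,\qquad\mathbf u_{(k)}=(\rho_k-\rho_{k-1})\mathbf u,\qquad\mathbf q_k=\mathbf u_{(k)}-K_k\mathbf x_{(k)}.
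$$
*Then $\mathbf q_k=\Pi_{\downarrow k}\mathbf q_k$, and*
$$
\mathbf x_{(k)}=\mathbf e_k+(sI-A_k)^{-1}B\mathbf q_k,\qquad\mathbf T=\mathbf T(K,L,0)+\sum_{k=1}^N\mathbf P_k\mathbf q_k. \tag{20}
$$

*Proof.* (a) Put $\boldsymbol\chi=\mathbf x_{\uparrow k}-\boldsymbol\eta_k$ and $\mathbf r=(\mathbf R_k)_{\uparrow k}$. Then
$$
s\boldsymbol\chi=A_{\uparrow k}^{\uparrow k}\boldsymbol\chi+B_{\uparrow k}^{\uparrow k}\mathbf u_{\uparrow k}-\hat L_k\mathbf r,\qquad\mathbf u_{\uparrow k}=\mathbf K_{\uparrow k}^{\uparrow k}(C_{\uparrow k}^{\uparrow k}\boldsymbol\chi+\mathbf r). \tag{21}
$$
This is the leading part of the closed loop, driven by constant multiples of $\mathbf r$. Its disturbance responses are leading blocks of those of the full loop, so they lie in $RH_2$. This proves the first assertion, and (19) gives the second.

(b) Multiply $(sI-A)\mathbf x-B\mathbf u=W$ on the right by $\mathbf V_k^*$. The result shows that $(sI-A)[\mathbf x\mathbf V_k^*]_+-B[\mathbf u\mathbf V_k^*]_+$ is both stable and anti-stable, hence constant. Next, $s\mathbf b_k-\hat A_k^L\mathbf b_k$ is constant. So (18) gives
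$$
(sI-A)\rho_k\mathbf x-B\rho_k\mathbf u=(c_1\mathbf b_k+c_0)\mathbf V_k
$$
with constant $c_0,c_1$. The left side lies in $RH_\infty\,\mathbf R_k$. By Proposition 1(c), it is a constant matrix times $\mathbf R_k$. By (21), its rows $\uparrow k$ equal $-\hat L_k\mathbf r$. The other rows define $\bar L_k$.

(c) Part (a) gives $\mathbf u_{(k)}=\Pi_{\downarrow k}\mathbf u_{(k)}$ and $\mathbf R_k=\Pi_{\uparrow k}(V+C(\mathbf x-\rho_k\mathbf x))$. Hence $L_{k-1}\mathbf R_{k-1}=L_{k-1}(\mathbf R_k+C\mathbf x_{(k)})$. Subtracting consecutive instances of (b) now gives
$$
(sI-A_k)\mathbf x_{(k)}=B\mathbf q_k+(L_{k-1}-L_k)\mathbf R_k,
$$
which is the first identity in (20). For the second, sum $F\mathbf x_{(k)}+H\mathbf u_{(k)}$ over $k\le N+1$, using $\mathbf x_{(N+1)}=\mathbf e_{N+1}$ and $\mathbf u_{(N+1)}=0$. ∎

Suppose now that all $\mathcal E_k$ are solvable. Then $\mathbf b_k=0$, $\rho_k=\pi_k$, and $\mathbf R_k$ is a constant matrix times $\mathbf V_k$. The increments $\mathbf x_{(k)}$ and $\mathbf u_{(k)}$ lie in $\mathcal M_k$ and are orthogonal to $\mathcal M_{k-1}$. Also $\mathbf e_{N+1}\perp\mathcal M_N$.

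**Lemma 3.** *In Lemma 2(c), suppose that all estimation subproblems are solvable and that $\operatorname{cov}((\mathbf x_{(k)})_{\uparrow k-1},\mathbf q_k)=0$. Then $\mathbf q_k\mathbf R_{k-1}^*=0$.*

*Proof.* Write $\mathbf q_k=\mathbf q\mathbf V_k$ with $\mathbf q\in RH_2$. By (11) and (20),
$$
(\mathbf x_{(k)})_{\uparrow k-1}=(\mathbf e_k)_{\uparrow k-1}=\mathbf g\mathbf V_k,\qquad\mathbf g=(sI-\hat A_{k-1}^L)^{-1}c,
$$
with $c$ constant. The transpose of Fact 1 in Appendix A gives
$$
[\mathbf g\mathbf q^*]_+=(sI-\hat A_{k-1}^L)^{-1}\operatorname{cov}(\mathbf g,\mathbf q)=0 .
$$
By (15), $\mathbf R_{k-1}=(c_1\mathbf g+c_0)\mathbf V_k$ with constant $c_0,c_1$. So $\mathbf R_{k-1}\mathbf q_k^*$ is anti-stable and strictly proper. It is also stable, because $\mathbf q_k\perp\mathcal M_{k-1}$. Hence it vanishes. ∎

### D. Proof of Optimality for Complete Plants

We first interpret (4) as a set of orthogonality conditions.

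**Lemma 4.** *Take any stabilizing gains, not necessarily canonical. Let $X_k,Y_k$ solve the Lyapunov equations in (4), and put $S_k=\Pi_{\downarrow k}(B^TX_k+H^TF_k)$.*

*(a) If $S_l=0$ for all $l<k$, then $[\mathbf P_k^*\mathbf f_k]_+=S_k(sI-A_k)^{-1}$. If also $S_k=0$, then $\mathbf P_k^*\mathbf P_k$ is constant.*

*(b) All equations (4b) hold if and only if $\mathbf e_{k+1}\perp\mathcal M_k$ for all $k$. In that case every $\mathbf R_k\mathbf R_k^*$ is constant.*

*(c) If all equations (4b) hold and $S_l=0$ for all $l<k$, then*
$$
\langle\mathbf T(K,L,0),\mathbf P_k\mathbf Q\mathbf R_k\rangle=\langle S_k\mathbf e_k,\mathbf Q\mathbf R_k\rangle\qquad\text{for all }\mathbf Q\in RH_2 .
$$

*Proof.* (a) For $k=1$ this is Fact 2 in Appendix A. For $k\ge2$, both $\mathbf f_k$ and $\mathbf P_k$ have the left factor $\mathbf P_{k-1}$. By induction, $\mathbf P_{k-1}^*\mathbf P_{k-1}$ equals its value at infinity. So in the products $\mathbf P_k^*\mathbf f_k$ and $\mathbf P_k^*\mathbf P_k$ we may replace that factor by $H\Pi_{\downarrow k-1}$. Now apply Fact 2 to $(A_k,B\Pi_{\downarrow k},F_k,H\Pi_{\downarrow k})$.

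(b) By (a) and induction, all $S_k$ vanish if and only if all $[\mathbf P_k^*\mathbf f_k]_+$ vanish, and then all $\mathbf P_k^*\mathbf P_k$ are constant. Part (b) is the dual statement.

(c) Expand $\mathbf T(K,L,0)$ by Lemma 1. The terms with $l>k$ are orthogonal to $\mathcal M_k$ and contribute nothing. Since $\mathbf R_k\mathbf R_k^*$ is constant, the term with index $l\le k$ contributes
$$
\big\langle[\mathbf P_k^*\mathbf f_l]_+(L_{l-1}-L_k)\mathbf R_k\mathbf R_k^*,\ \mathbf Q\big\rangle .
$$
For $l<k$ this is zero, because $[\mathbf P_l^*\mathbf f_l]_+=0$ and $\mathbf P_k\in\mathbf P_l\,RH_\infty$. For $l=k$, use (a) and (13). ∎

**Lemma 5.** *Let $\mathbf G$ be complete, and fix canonical hatted gains. For every strictly proper admissible controller, with closed loop map $\mathbf T$, there are barred gains that satisfy (4b) and give $\|\mathbf T(K,L,0)\|\le\|\mathbf T\|$.*

*Proof.* Take $L$ from Lemma 2. Choose $\bar K_k$ by orthogonally projecting the rows of $(\mathbf u_{(k)})_{\downarrow k}-\hat K_k(\mathbf x_{(k)})_{\downarrow k}$ onto the real span of the rows of $(\mathbf x_{(k)})_{\uparrow k-1}$. Then Lemma 3 applies and gives $\mathbf q_k\mathbf R_{k-1}^*=0$. By (20), both $\mathbf e_k$ and $\mathbf P_k\mathbf q_k$ lie in $\mathcal M_k$ and are orthogonal to $\mathcal M_{k-1}$. So (4b) holds by Lemma 4(b). Moreover, terms with different indices in (14) and (20) are orthogonal.

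It remains to treat terms with equal indices. By Fact 1,
$$
[\mathbf P_k^*(F+HK_k)(sI-A_k)^{-1}]_+=c\,(sI-A_k)^{-1}
$$
for a constant $c$. Columns $\downarrow k$ of the left side equal $[\mathbf P_k^*\boldsymbol\gamma_k]_+$. This vanishes, because solvability of $\mathcal C_k$ gives $\boldsymbol\gamma_k=\boldsymbol\psi_k$. Thus $c^{\downarrow k}=0$. Since $\mathbf e_k$ is $(sI-A_k)^{-1}$ times a constant times $\mathbf V_k$, and $\mathbf q_k\in RH_2\mathbf V_k$, we get
$$
\langle(F+HK_k)\mathbf e_k,\mathbf P_k\mathbf q_k\rangle=\langle c\,\mathbf e_k,\mathbf q_k\rangle=\langle c^{\uparrow k-1}(\mathbf x_{(k)})_{\uparrow k-1},\mathbf q_k\rangle=0 .
$$
Therefore $\|\mathbf T\|^2=\|\mathbf T(K,L,0)\|^2+\sum_k\|\mathbf P_k\mathbf q_k\|^2$. ∎

*Proof of Theorem 1(a).*

*Existence.* Let $\mathbf G$ be complete, and fix any canonical hatted gains. The function $\|\mathbf T(K,L,0)\|^2$ is a nonnegative quadratic in the barred gains, so it attains its minimum. By Lemma 5, the minimum is $J_{opt}^2$. Applying Lemma 5 to a minimizer gives optimal gains that satisfy (4b).

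We now enforce $S_k=0$ for $k=1,\dots,N$ in turn. Suppose $S_l=0$ for $l<k$. By Proposition 2 and Lemma 4(c), $S_k\mathbf e_k\perp\mathcal M_k$. Since $S_k\mathbf e_k\in\mathcal M_k$, we obtain $S_k\mathbf e_k=0$.

We need two further properties of $S_k$, both consequences of Lemma 4(a).

- By (16), $\mathbf f_k^{\downarrow k}$ is $\boldsymbol\gamma_k$ minus the corresponding columns of $\boldsymbol\gamma_{k-1}$, where $\boldsymbol\gamma_0=0$. By completeness, $[\mathbf P_k^*\boldsymbol\gamma_l]_+=0$ for $l\le k$. Hence $S_k^{\downarrow k}=0$.
- By completeness, $\Psi=\mathbf P_k^*\mathbf P_k$ is constant. If $\Psi c=0$, then $\mathbf P_kc=0$, so $c^TS_k=0$. Hence $\Psi\Psi^\dagger S_k=S_k$.

Add $\delta=-\Psi^\dagger S_k$ to $K_k$. This changes only $\bar K_k$. Since $\delta\mathbf e_k=0$, every $\mathbf e_l$ and every $K_l\mathbf e_l$ is unchanged. So the gains remain optimal and still satisfy (4b). The matrices $S_l$ with $l<k$ are also unchanged.

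Mark the new quantities with a prime. By (16), $\mathbf f_k'=\mathbf f_k+\mathbf P_k\delta(sI-A_k')^{-1}$. Multiply by $\mathbf P_k^*$, take stable parts, and compare the coefficients of $1/s$ at infinity. This gives $S_k'=S_k+\Psi\delta=0$. After $N$ steps, all of (4) holds.

*Necessity.* Take any stabilizing solution. By Lemma 4(b) and (15), $\boldsymbol\eta_k\perp\mathcal M_k$. The outputs of trajectories of $\mathcal E_k$ from $x_0$ are the transposes of the elements of $x_0^T\boldsymbol\eta_k+\mathcal M_k$. So $\hat L_k^T$ is optimal from every $x_0$. The dual argument applies to $\hat K_k$. Thus $\mathbf G$ is complete, and the hatted gains of the solution are canonical.

*Optimality and cost.* For any stabilizing solution, Lemma 4(c) gives $\mathbf T\perp\mathcal S$, so the controller is optimal. Its closed loop maps satisfy
$$
\mathbf T=\mathbf f_1W+\mathbf P_1(\mathbf u-K_1\mathbf x),\qquad\mathbf u-K_1\mathbf x=\sum_{k=1}^N(K_{k+1}-K_1)\mathbf e_{k+1}.
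$$
By Lemma 4(a), $\|\mathbf T\|^2=\operatorname{tr}W^TX_1W+\|H(\mathbf u-K_1\mathbf x)\|^2$. By Lemma 4(b), the $\mathbf e_{k+1}$ are mutually uncorrelated, and $\operatorname{cov}(\mathbf e_{k+1})=Y_k$. This gives (6).

*Regular plants.* The pencil of $\mathcal C_k$ is the restriction of the full pencil to vectors supported on blocks $\downarrow k$. So $\mathcal C_k$ inherits the rank conditions, and it is solvable by classical Riccati theory [16, Ch. 13–14]. By duality, $\mathbf G$ is complete.

Two stabilizing solutions give the same $\mathbf T$ by Proposition 2. The equations $(sI-A)\mathbf x-B\mathbf u=W$ and $F\mathbf x+H\mathbf u=\mathbf T$ then determine $\mathbf x$, by the column rank condition. The map from $w$ to $\xi_k$ is $\mathbf e_1+\dots+\mathbf e_k=\pi_k\mathbf x$, so it is determined as well. By (2), its coefficient of $1/s$ at infinity is $-L_kV$. Since $V$ has full row rank, $L_k$ is unique. By duality, so is $K_k$. The Lyapunov equations then determine $X_k$ and $Y_k$. ∎

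### E. Proof of Optimality for Arbitrary Plants

*Proof of Theorem 1(b).* Parametrize the controllers of $\mathbf G^+$ with the same $K_d,L_d$, padded with zeros. Then $\mathbf T_{11}$ is unchanged, while $\mathbf T_{12}$ gains columns and $\mathbf T_{21}$ gains rows.

Apply (8) to $\mathcal C_i$ with $\mathbf d=B_i^+$. It shows that the new columns of player $i$ equal $H_i^++\boldsymbol\psi_iB_i^+$ plus an element of $\mathbf U_i\,RH_2$. By Proposition 1(e), they lie in $\mathbf U_i\,RH_\infty$, as do the old columns of that player. Dually, all rows of player $j$ lie in $RH_\infty\mathbf V_j$.

The space (17) for $\mathbf G^+$ therefore contains $\mathcal S$ and is contained in $\sum_{i\ge j}\mathbf U_i\,RH_2\,\mathbf V_j$. For $i\ge j$, the space $\mathbf U_i\,RH_2\,\mathbf V_j$ lies in the closure of $\mathbf P_i\,RH_2\,\mathbf R_j$, which is a subspace of $\mathcal S$. So both plants have the same $\overline{\mathcal S}$, and hence the same infimal cost.

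Likewise, in the $k$th control subproblem of $\mathbf G^+$, the outputs of trajectories from $0$ lie in $\sum_{i\ge k}\mathbf U_i\,RH_2$. This space lies in the closure of $\mathbf P_k\,RH_2$, which is orthogonal to every $\boldsymbol\psi_kx_0$. By Proposition 1(e), $\boldsymbol\psi_kx_0$ is the output of a trajectory from $x_0$, and that trajectory is therefore optimal. By duality, $\mathbf G^+$ is complete. ∎

Every controller in (7) is admissible. So Theorem 1(c) follows from the next proposition.

**Proposition 3.** *Fix canonical hatted gains. If an admissible controller $\mathbf K$ is optimal and $D=\mathbf K(\infty)$, then its closed loop map equals $\mathbf T(K,L,D)$ for some barred gains.*

*Proof.* First let $D=0$, and take $L$ from Lemma 2. By (20), it suffices to find, for each $k$, a matrix $\bar K_k$ with $\mathbf P_k\mathbf q_k=0$.

Fix $k$, and abbreviate $\uparrow k-1$ to $\uparrow$ and $\downarrow k$ to $\downarrow$. Put $\tilde{\mathbf x}=\mathbf x-\rho_{k-1}\mathbf x$ and $\tilde{\mathbf u}=\mathbf u-\rho_{k-1}\mathbf u$. By Lemma 2, $\tilde{\mathbf x}_\uparrow=\boldsymbol\eta_{k-1}$, $\tilde{\mathbf u}_\uparrow=0$ and
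$$
s\tilde{\mathbf x}=(A+L_{k-1}C)\tilde{\mathbf x}+B\tilde{\mathbf u}+W+L_{k-1}V. \tag{22}
$$

*(i) Optimality gives a static relation.* Put $\boldsymbol\zeta=[\mathbf U_k^*\mathbf T]_+$. By Proposition 2, $\pi_k\boldsymbol\zeta=0$. Apply (8) to $\mathcal C_k$ with $\mathbf d=A_\downarrow^\uparrow\mathbf x_\uparrow+B_\downarrow^\uparrow\mathbf u_\uparrow+W_\downarrow$. This gives
$$
\mathbf U_k^*\mathbf T=\Gamma_k\mathbf x_\downarrow+\Delta_k\mathbf u_\downarrow+\mathbf U_k^*\boldsymbol\psi_kW_\downarrow+\mathbf h_1\mathbf x_\uparrow+\mathbf h_2\mathbf u_\uparrow,
$$
where $\mathbf h_1=\mathbf U_k^*(F^\uparrow+\boldsymbol\psi_kA_\downarrow^\uparrow)$ and $\mathbf h_2=\mathbf U_k^*(H^\uparrow+\boldsymbol\psi_kB_\downarrow^\uparrow)$ are anti-stable.

By Lemma 2(a), the last two terms sum to $\mathbf h_1\boldsymbol\eta_{k-1}+\mathbf h_3\mathbf R_{k-1}$, with $\mathbf h_3$ strictly proper and free of imaginary poles. The part $[\mathbf h_3]_+\mathbf R_{k-1}$ lies in $\mathcal M_{k-1}$. By (10), the rest has the form $\mathbf h_4\boldsymbol\eta_{k-1}+\mathbf h_5$ with $\mathbf h_4,\mathbf h_5$ anti-stable. By Fact 1, its stable part is $\bar\Gamma\boldsymbol\eta_{k-1}$ for a constant $\bar\Gamma$. Since $\mathbf x-\tilde{\mathbf x}$ and $\mathbf u-\tilde{\mathbf u}$ lie in $\mathcal M_{k-1}$, we conclude that
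$$
\boldsymbol\zeta=\bar\Gamma\tilde{\mathbf x}_\uparrow+\Gamma_k\tilde{\mathbf x}_\downarrow+\Delta_k\tilde{\mathbf u}_\downarrow+\mathbf m,\qquad\mathbf m\in\mathcal M_{k-1}.
$$
By (19), $\rho_{k-1}$ annihilates $\boldsymbol\zeta$, $\tilde{\mathbf x}$ and $\tilde{\mathbf u}$, and it fixes $\mathbf m$. Hence $\mathbf m=0$.

Put $\mathbf x'=[\tilde{\mathbf x}\mathbf V_k^*]_+$ and $\mathbf u'=[\tilde{\mathbf u}\mathbf V_k^*]_+$. As in the proof of Lemma 2(b), equation (22) shows that $(sI-A-L_{k-1}C)\mathbf x'-B\mathbf u'$ is constant. Combining this with $\pi_k\boldsymbol\zeta=0$, we see that each column of $(\mathbf x',\mathbf u')$ is the Laplace transform of a solution of
$$
\dot x=(A+L_{k-1}C)x+Bu,\qquad u_\uparrow=0,\qquad\bar\Gamma x_\uparrow+\Gamma_kx_\downarrow+\Delta_ku_\downarrow=0. \tag{23}
$$

*(ii) The relation gives a gain.* Let $\mathcal Z$ be the space of initial values $(x(0),u(0))$ of those solutions of (23) whose transforms lie in $RH_2$. By time invariance, such solutions stay in $\mathcal Z$.

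Let $\mathcal Z_0\subset\mathcal Z$ be the subspace on which $x_\uparrow=0$. Since $\dot x_\uparrow=\hat A_{k-1}^Lx_\uparrow$, a solution starting in $\mathcal Z_0$ has $x_\uparrow\equiv0$. It is then a trajectory of $\mathcal C_k$ to which Proposition 1(d) applies. Thus $\mathbf P_k(u-K_kx)=0$ for all $(x,u)\in\mathcal Z_0$, whatever $\bar K_k$ is.

On a complement of $\mathcal Z_0$ in $\mathcal Z$, the map $(x,u)\mapsto x_\uparrow$ is injective. So we can choose $\bar K_k$ to make $u=K_kx$ on that complement. Then $\mathbf P_k(u-K_kx)=0$ on all of $\mathcal Z$.

Let $\Lambda$ be a constant matrix with kernel $\{c\in\mathbb R^m:\mathbf P_kc=0\}$. We have shown that $\Lambda(\mathbf u'-K_k\mathbf x')=0$, that is, $\Lambda\pi_k(\tilde{\mathbf u}-K_k\tilde{\mathbf x})=0$. Apply $\rho_k$, and note that $\rho_k\tilde{\mathbf x}=\mathbf x_{(k)}$ and $\rho_k\tilde{\mathbf u}=\mathbf u_{(k)}$. We get $\Lambda\mathbf q_k=0$, and hence $\mathbf P_k\mathbf q_k=0$.

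*(iii) Direct feedthrough.* For general $D$, replace $A,F,W$ by $A+BDC$, $F+HDC$, $W+BDV$. The new plant satisfies Assumption 1. Since $HDV=0$, the strictly proper controller $\mathbf K-D$ is optimal for it. Its subproblems differ from (5) only by state feedback, so $\hat K_k-(DC)_{\downarrow k}^{\downarrow k}$ and $\hat L_k-(BD)_{\uparrow k}^{\uparrow k}$ are canonical for it.

The case already proved extends these blocks to gains $K^D_k,L^D_k$ that realize $\mathbf T$ for the new plant. Put
$$
K_k=K^D_k+\Pi_{\downarrow k}DC,\qquad L_k=L^D_k+B\Pi_{\uparrow k}D .
$$
These gains have the prescribed hatted blocks. In (2), induction on $k$ gives
$$
v_1+\dots+v_k=\sum_{l\le k}K^D_l(\xi_l-\xi_{l-1})+DC\xi_k+\Pi_{\uparrow k}D(y-C\xi_k).
$$
Substituting this into (2) shows that $\mathbf K(K,L,D)$ equals $D$ plus the controller $\mathbf K(K^D,L^D,0)$ of the new plant. ∎

### F. Covariance Domination

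*Proof of Theorem 2.* Suppose first that all $\mathcal E_k$ are solvable, and take $L$ from Lemma 2. Then $\Sigma$ is the sum of the covariances of the pairs $(\mathbf x_{(k)},\mathbf u_{(k)})$ over $k\le N+1$. For each $k\le N$ we use the regression formula familiar from covariance-based state feedback design:
$$
Y=\operatorname{cov}(\mathbf x_{(k)}),\qquad K_k=\operatorname{cov}(\mathbf u_{(k)},\mathbf x_{(k)})Y^\dagger .
$$
Then $\operatorname{cov}(\mathbf x_{(k)},\mathbf q_k)=0$. So the covariance of $(\mathbf x_{(k)},\mathbf u_{(k)})$ dominates that of $(\mathbf x_{(k)},K_k\mathbf x_{(k)})$.

Write $\mathbf x_{(k)}=\mathbf g\mathbf V_k$, $\mathbf q_k=\mathbf q\mathbf V_k$ and $(L_{k-1}-L_k)\mathbf R_k=M\mathbf V_k$, with $M$ constant. In the time domain, $\dot g=A_kg+Bq$ and $g(0)=M$. Integrating $\frac{d}{dt}(gg^T)$ gives $A_kY+YA_k^T+MM^T=0$. Hence
$$
\int_0^te^{A_k\tau}MM^Te^{A_k^T\tau}d\tau=Y-e^{A_kt}Ye^{A_k^Tt}\preceq Y\qquad\text{for all }t\ge0 .
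$$
So $A_k$ is Hurwitz on the reachable subspace of $(A_k,M)$, and $\operatorname{cov}(\mathbf e_k)\preceq Y$.

By (11), the pair $(A_k,B\Pi_{\downarrow k})$ is stabilizable. We can therefore make $A_k$ Hurwitz by adding to $K_k$ a gain that vanishes on that reachable subspace. This changes neither $\mathbf e_k$ nor $K_k\mathbf e_k$. By Lemma 3 and (20), $\mathbf e_k\perp\mathcal M_{k-1}$. The covariance under $\mathbf K(K,L,0)$ is thus the sum of the covariances of the pairs $(\mathbf e_k,K_k\mathbf e_k)$, and this sum is $\preceq\Sigma$.

For a general plant, replace $W$ by $[W\ \ \sigma I\ \ 0]$ and $V$ by $[V\ \ 0\ \ \sigma I]$, with $\sigma>0$. The estimation subproblems now satisfy the rank conditions, so they are solvable. The covariance under the given controller becomes $\Sigma+O(\sigma^2)$. Apply the first part and then remove the added noise, which can only decrease the covariance. Taking $\sigma$ small completes the proof. ∎

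## V. Conclusion and Future Work

Under the necessary Assumption 1, we have computed the infimal cost of the triangular LQG problem and decided when a proper rational controller attains it. Whenever one does, so does the architecture of Tanaka and Parrilo with a feedthrough term added.

The order $nN$ is an upper bound, and it would be useful to know how far noise-free measurements allow it to be lowered. We also do not know whether the $\epsilon$ in Theorem 2 can always be removed.

## Appendix

### A. Two Standard State Space Facts

**Fact 1.** *If $\mathbf h$ is anti-stable and $A$ is Hurwitz, then $[\mathbf h(sI-A)^{-1}]_+=c\,(sI-A)^{-1}$ for a constant $c$. If $\mathbf h$ is strictly proper, then $c=\frac1{2\pi}\int\mathbf h(j\omega)(j\omega I-A)^{-1}d\omega$.*

*Proof.* Split $\mathbf h(sI-A)^{-1}$ into its stable part $\mathbf g_+$ and its anti-stable part $\mathbf g_-$. Then $\mathbf g_+(sI-A)=\mathbf h-\mathbf g_-(sI-A)$ is both stable and anti-stable, hence constant. The formula for $c$ follows from the residue theorem. ∎

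**Fact 2.** *Let $A$ be Hurwitz and $A^TX+XA+F^TF=0$. Put $\mathbf f=F(sI-A)^{-1}$, $\mathbf P=H+\mathbf fB$ and $S=B^TX+H^TF$. Then $[\mathbf P^*\mathbf f]_+=S(sI-A)^{-1}$. If $S=0$, then $\mathbf P^*\mathbf P=H^TH$.*

*Proof.* The Lyapunov equation gives $\mathbf f^*\mathbf f=X(sI-A)^{-1}+(-sI-A^T)^{-1}X$. Hence
$$
\begin{aligned}
\mathbf P^*\mathbf f&=S(sI-A)^{-1}+B^T(-sI-A^T)^{-1}X,\\
\mathbf P^*\mathbf P&=H^TH+S(sI-A)^{-1}B+B^T(-sI-A^T)^{-1}S^T .
\end{aligned}
$$
Both claims follow. ∎

### B. Proof of Proposition 1

*The matrices $\Gamma$ and $\Delta$.* The infimal cost from $x_0$ is the squared distance from a linear function of $x_0$ to a fixed subspace. It therefore equals $x_0^TXx_0$ for some $X\succeq0$. By density, the infimum is unchanged if all square integrable trajectories are allowed. The principle of optimality then shows that the form $2x^TX(Ax+Bu)+|Fx+Hu|^2$ is nonnegative. Integration along trajectories shows that $X$ is the largest symmetric matrix with this property [15]. Factor the form as
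$$
2x^TX(Ax+Bu)+|Fx+Hu|^2=|\Gamma x+\Delta u|^2, \tag{24}
$$
with $[\Gamma\ \ \Delta]$ of full row rank $r$. A trajectory from $x_0$ then costs $x_0^TXx_0+\|\Gamma\mathbf x+\Delta\mathbf u\|^2$. So the last norm has infimum zero from every $x_0$, and it vanishes exactly on optimal trajectories.

The pencil $E(s)=\begin{bmatrix}A-sI&B\\\Gamma&\Delta\end{bmatrix}$ has full row rank at $s=1$. To see this, let $[p^T\ q^T]E(1)=0$. Every trajectory from $x_0$ satisfies $p^Tx_0=q^T(\Gamma\mathbf x+\Delta\mathbf u)(1)$. Evaluation at $s=1$ is continuous on $RH_2$, so the right side can be made arbitrarily small. Hence $p=0$, and then $q=0$.

Thus $\Delta+\Gamma(sI-A)^{-1}B$ has normal rank $r$. On the imaginary axis, (24) shows that it has the same Gram matrix as $H+F(sI-A)^{-1}B$. So $r$ is at most the number of rows of $H$.

*The inner function, and parts (a) and (e).* For $x\in\ker X$, equation (24) reads $|Fx+Hu|=|\Gamma x+\Delta u|$. By the bound on $r$, the resulting isometry extends to a matrix $H^\circ$ with $(H^\circ)^TH^\circ=I_r$ and
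$$
H^\circ(\Gamma x+\Delta u)=Fx+Hu\qquad\text{for all }x\in\ker X\text{ and all }u .
$$
So $H=H^\circ\Delta$, and $\tilde F=F-H^\circ\Gamma$ vanishes on $\ker X$. Put
$$
B^\circ=-X^\dagger\tilde F^TH^\circ,\qquad\tilde A=A-B^\circ\Gamma,\qquad\tilde B=B-B^\circ\Delta .
$$
Then $XB^\circ+\tilde F^TH^\circ=0$. With $\theta=\Gamma x+\Delta u$, we have
$$
Ax+Bu=\tilde Ax+\tilde Bu+B^\circ\theta,\qquad Fx+Hu=\tilde Fx+H^\circ\theta. \tag{25}
$$
Substitution into (24) gives $\tilde A^TX+X\tilde A+\tilde F^T\tilde F=0$ and $X\tilde B=0$. In particular, $\ker X$ is invariant under $\tilde A$.

The map induced by $\tilde A$ modulo $\ker X$ is Hurwitz. Suppose instead that $\tilde Ax-\lambda x\in\ker X$, with $p=Xx\ne0$ and $\operatorname{Re}\lambda\ge0$. The Lyapunov equation forces $\operatorname{Re}\lambda=0$ and $\tilde Fx=0$. It follows that $(B^\circ)^Tp=0$, $B^Tp=0$ and $A^Tp=-\lambda p$. This contradicts stabilizability.

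Hence $\boldsymbol\psi=\tilde F(sI-\tilde A)^{-1}$ lies in $RH_2$ and vanishes on $\ker X$. Put $\mathbf U=H^\circ+\boldsymbol\psi B^\circ$. Fact 2, applied modulo $\ker X$, shows that $\mathbf U$ is inner and that $\mathbf U^*\boldsymbol\psi$ is anti-stable. Part (a) follows from (25) and $\boldsymbol\psi\tilde B=0$.

Let the columns of $Z$ be a basis of $\ker X$, and put $B^+=[B^\circ\ \ Z]$ and $H^+=[H^\circ\ \ 0]$. Then $H^++\boldsymbol\psi B^+=[\mathbf U\ \ 0]$. The pair $(\tilde A,Z)$ is stabilizable, because $\tilde A$ is Hurwitz modulo the range of $Z$. Set the first block of the input of $(A,B^+,F,H^+)$ to $-\Gamma x$, and the second block to a stabilizing feedback for $(\tilde A,Z)$. The resulting output is $\boldsymbol\psi x_0$. This proves (e).

*Existence of a canonical gain.* Let $\mathcal V$ be the subspace of initial states that admit an optimal trajectory. This is the largest stabilizable output-nulling subspace of $(A,B,\Gamma,\Delta)$, which standard geometric methods compute [14]. Optimal trajectories are exactly those that stay in the subspace
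$$
\{(x,u):\ x\in\mathcal V,\ Ax+Bu\in\mathcal V,\ \Gamma x+\Delta u=0\}.
$$
Write its elements as $(x,K^\circ x+u_0)$, where $K^\circ$ is linear, $x\in\mathcal V$, and $u_0$ ranges over a fixed subspace. This defines a linear system with state space $\mathcal V$ and input $u_0$. From each of its states there is a decaying solution, so it has a stabilizing state feedback.

Extend the resulting feedback $u=Kx$ to the whole state space. Then $\mathcal V$ is invariant under $A+BK$, and the quotient system is stabilizable. Adding a feedback that vanishes on $\mathcal V$ and stabilizes the quotient gives a canonical gain.

*Parts (b), (c) and (d).* Let $K$ be any canonical gain. The identities (9) are instances of (a). Trajectories from $x_0$ are freely parametrized by $\mathbf q=\mathbf u-K\mathbf x\in RH_2$, and
$$
\Gamma\mathbf x+\Delta\mathbf u=\mathbf ax_0+\mathbf O\mathbf q. \tag{26}
$$
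If (26) vanishes, then $x_0\in\mathcal V$, and so $\mathbf ax_0=0$ because $K$ is canonical. This proves that the sum in (c) is direct. It also proves that solvability is equivalent to $\mathbf a=0$.

To see that the sum is all of $RH_2$, let $d(s)$ be a nonzero maximal minor of $E(s)$. The adjugate formula gives a polynomial matrix $E^\sharp$ with $EE^\sharp=dI$. The operator $d(\frac d{dt})$ maps the space of decaying exponential polynomials onto itself. Given such a vector function $\theta$, choose another one, $g$, with $d(\frac d{dt})g=\theta$, and put
$$
\begin{bmatrix}x\\u\end{bmatrix}=E^\sharp\!\left(\tfrac d{dt}\right)\begin{bmatrix}0\\g\end{bmatrix}.
$$
This is a trajectory with $\Gamma x+\Delta u=\theta$. So every element of $RH_2$ has the form (26). The norm of (26) has infimum zero for each $x_0$, and hence $\mathbf O\,RH_2$ is dense. This completes (b).

Suppose that $\mathbf O\mathbf q=\mathbf ax_0+c$ with $\mathbf q\in RH_\infty$, and put $q_0=\mathbf q(\infty)$. Evaluation at infinity gives $c=\Delta q_0$, so $\mathbf O(\mathbf q-q_0)=\mathbf a(x_0-Bq_0)$. Both sides vanish because the sum is direct. This completes (c).

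For (d), compare the given optimal trajectory with the one that $u=Kx$ generates from the same initial state. Both stay in $\mathcal V$ and satisfy $\Gamma x+\Delta u=0$. Hence $c=u(0)-Kx(0)$ satisfies $Bc\in\mathcal V$ and $\Delta c=0$. Therefore $\mathbf Oc=\Delta c+\mathbf aBc=0$. ∎
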